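\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{pf}[1][Proof]{\par\smallskip\noindent\emph{#1:} }{\hfill$\square$\par\smallskip}

\def\bb{{\bm b}}
\def\be{{\bm e}}
\def\bp{{\bm p}}
\def\bq{{\bm q}}
\def\bu{{\bm u}}
\def\bX{{\mathbf X}}
\def\cB{{\mathcal B}}
\def\cF{{\mathcal F}}
\def\cP{{\mathcal P}}
\def\cT{{\mathcal T}}
\def\SP{\mathrm{SP}}

\begin{document}

\title{Computational Hardness of Two-Dimensional Source Coding by Subblock Enumeration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ota and Morita extended compression via substring enumeration (CSE) to two-dimensional sources. Their code transmits polynomially many subblock counts and attains the entropy rate of a stationary source. We ask whether it can also run in polynomial time. We prove that its coding probabilities are \#P-hard to compute and, under a hypothesis from learning theory, that they have no efficient substitute. Assume that at no fixed noise rate can noisy $k$-sparse parities be learned in polynomial time with an exponent independent of $k$. Then for all $\varepsilon>0$ and $c$ there is a stationary ergodic binary source of entropy rate at most $\varepsilon$ on which every $O(n^c)$-time model for the counts, taken in the order of Ota and Morita, spends on average at least $1-\varepsilon$ bits per symbol for infinitely many input sizes $n\times n$. Hardness at a single noise rate already excludes polynomial-time universality for a wider class of orders, including enumeration by area.
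\end{abstract}

\section{Introduction}
Compression via substring enumeration (CSE), introduced by Dub\'e and Beaudoin in 2010~\cite{DB10}, describes a circular string by the numbers of occurrences of its substrings, from short to long. Yokoo~\cite{Yo11} gave a probabilistic model for these numbers under which the CSE attains the entropy rate of every stationary ergodic source. In~\cite{DY11}, universality for Markov sources is proved for an explicit predictor, and the underlying data structure is shown to have linear size. An efficient implementation is reported in~\cite{KYYK16}.

A two-dimensional (2D) input can be given to the CSE as a string of columns, but the alphabet is then exponentially large. In order to reduce the computational time, Ota and Morita~\cite{OM17} enumerated the rectangular subblocks of a flat torus instead; see also the journal paper with Manada~\cite{OMM19}. They showed that polynomially many counts are transmitted and that the average codeword length per symbol tends to the entropy rate of a stationary source. The probability assigned to a count, however, is a ratio of the sizes of two sets of tori, and~\cite{OM17} does not bound the time needed to find it. The natural next step would be to compute these probabilities quickly, or to replace them by simpler ones without losing universality.

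We give lower bounds against both possibilities. The probabilities of~\cite{OM17} are \#P-hard to compute (Theorem~\ref{th:sharp}). Our main result concerns \emph{all} polynomial-time models for the counts in the order of~\cite{OM17}. If noisy sparse parities are hard to learn at every fixed noise rate, each such model achieves almost no compression on some stationary ergodic source of almost zero entropy rate (Theorem~\ref{th:main}). Universality also fails for other orders, such as the order by area (Theorem~\ref{th:thin}). The obstacle lies in the enumeration and not in the source, since efficient universal 2D codes exist~\cite{LZ86}.

The idea is that the CSE must describe the rows of the input before it says which rows are adjacent. We construct a source whose redundancy consists of noisy parity relations among nearby rows, so that its \emph{unordered} rows look random. The main difficulty is that the counts of small 2D blocks are sent first, and these depend on the hidden order. We add a sparse component to the source which allows them to be simulated.

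That pseudorandom data cannot be compressed efficiently goes back to Yao~\cite{Yao82}. We use the standard hybrid argument, the standard masking of a small shift by wide noise, and the search-to-decision reduction for noisy linear equations~\cite{BFKL93,Reg09}. Our adjustment of 2D counts by isolated patterns is in the spirit of the study of 2D types in~\cite{BDS16}. Montanari and Weiner~\cite{MW23} showed that finite-state encoders scanning row by row are suboptimal for certain random tables. We know of no earlier computational lower bound for the CSE.

\section{Basic Notations and Definitions}
\subsection{Blocks, Counts, and Sources}
The alphabet is $\{0,1\}$ and logarithms are to base 2. A block with $h$ rows and $w$ columns has \emph{shape} $(h,w)$ and \emph{area} $hw$. Vertical concatenation is denoted by $/$. An $m\times n$ input $\bp$ is read as a flat torus, that is, with indices modulo $m$ and $n$. It is \emph{primitive} if its $mn$ translates are distinct. The \emph{count} $N(\bb|\bp)$ is the number of positions of the torus at which the block $\bb$ occurs.

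A \emph{source} $\bX$ is a binary random field on $\mathbb Z^2$, and $X^{[m,n]}$ is its $m\times n$ window. A stationary source has entropy rate $H(\bX)=\lim_{m,n\to\infty}H(X^{[m,n]})/mn$. The binary entropy function is denoted by $H_2$. Distances between distributions are total variation distances.

\subsection{Patterns and Moments}
A \emph{pattern} is a nonempty finite subset of $\mathbb Z^2$, taken up to translation. Its height, width, and area are those of its bounding rectangle. Let $\cP_s$ be the set of patterns of area at most $s$, so that $|\cP_s|\le s^22^s$. The \emph{moment} $M_U(\bp)$ is the number of positions of the torus at which the pattern $U$ covers only ones, and $M_\emptyset(\bp):=mn$. If $\bb$ has cell set $V$ and its ones form the set $V_1$, then inclusion--exclusion gives
\begin{equation}
N(\bb|\bp)=\sum_{V_1\subseteq U\subseteq V}(-1)^{|U\setminus V_1|}M_U(\bp).\label{eq:ie}
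\end{equation}
Let $\mu(U,T)$ be the number of translates of $U$ contained in $T$. For patterns $U$ and $S$,
\begin{equation}
\sum_{\emptyset\ne T\subseteq S}(-1)^{|S\setminus T|}\mu(U,T)=
\begin{cases}1&(U=S),\\0&(U\ne S).\end{cases}\label{eq:mob}
\end{equation}
Indeed, a translate $U'\subseteq S$ of $U$ contributes $\sum_{U'\subseteq T\subseteq S}(-1)^{|S\setminus T|}$, which vanishes unless $U'=S$.

\subsection{Sparse Parities with Noise}
Fix an integer $k\ge1$ and a rational $\eta\in(0,1/2)$. In the problem $\SP(k,\eta)$, a set $I\subseteq\{1,\dots,d\}$ of size $k$ is unknown. A randomized algorithm may draw independent examples $(x,y)$, where $x$ is uniform in $\{0,1\}^d$ and $y$ is $\bigoplus_{\nu\in I}x_\nu$ flipped independently with probability $\eta$. For every $I$, it must output $I$ with probability at least $2/3$. We allow coins of rational bias.

\smallskip
\emph{Hypothesis $\mathrm{Hard}(\eta)$:} For every $c$ there is a $k$ such that $\SP(k,\eta)$ cannot be solved in time $O(d^c)$.
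\smallskip

The constant in $O(d^c)$ may depend on $k$ and $\eta$. For fixed $\eta$, the known algorithms take time $d^{\Omega(k)}$; see~\cite{Val15,CSZ25}. The hypothesis asks only that the exponent be unbounded.

\section{Review of the Two-Dimensional CSE}\label{sec:rev}
Let $\bp$ be a primitive $n\times n$ input. The algorithm of~\cite{OM17} runs through a set $\cB(\bp)$ of blocks of size at most $n\times n$. A block belongs to $\cB(\bp)$ if deleting its first and last rows leaves a block that is empty or occurs in $\bp$, and the same holds for columns. Thus $\cB(\bp)$ contains every block that occurs in $\bp$. A member is determined by its shape, these two subblocks, and its corners, so $\cB(\bp)$ can be listed in polynomial time.

Let $K=L=\lfloor\sqrt{\log\log n}\rfloor$. The shapes with $h\le K$ and $w\le L$ come first, and the other shapes follow. Each of the two groups is sorted by height and then by width. We call this the \emph{OM order}. Blocks of equal shape are sorted lexicographically. Let $\bb_i$ be the $i$th block, and let $\cT_i$ be the set of primitive $n\times n$ blocks $\bq$ with $N(\bb_j|\bq)=N(\bb_j|\bp)$ for all $j\le i$. The last of these sets consists of the $n^2$ translates of $\bp$. Counts in the first group are encoded with uniform distributions. A count in the second group is assigned the probability
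\begin{equation}
|\cT_i|\,/\,|\cT_{i-1}|.\label{eq:ratio}
\end{equation}
Counts that follow from earlier ones by simple rules are skipped. Finally, the rank of $\bp$ among its translates is sent.

We now allow the probabilities and the order to be changed. An \emph{order} is, for each $n$, a linear order of the shapes in which $(h,w)$ is not later than $(h',w')$ whenever $h\le h'$ and $w\le w'$. It is \emph{thin} if there is an integer $C$ such that, for all large $n$ and all $w\ge\log n$, every shape before $(1,w)$ has area at most $Cw$. The OM order and every order by increasing area are thin. So is an order that first treats all heights up to a constant together, width by width.

A \emph{coder} for an order is a deterministic algorithm of the following kind. Given $n$ and the pairs $(\bb,N(\bb|\bp))$ processed so far, it either stops or outputs the next block and a rational probability distribution for its count. The blocks must come shape by shape in the given order and must include all blocks that occur in $\bp$. Within a shape, the choice is free. A skipped count corresponds to a point mass. As in~\cite{OM17}, the distribution depends only on earlier counts, so that the decoder can reproduce it.

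The \emph{running time} of a coder is the worst-case total time of all its calls on a primitive input. The length $\ell(\bp)$ is the sum of the negative logarithms of the probabilities assigned to the true counts. For nonprimitive $\bp$ we put $\ell(\bp)=0$, which can only favor the coder. The \emph{rate} on $\bX$ is
\[
\Lambda(\bX):=\limsup_{n\to\infty}E[\ell(X^{[n,n]})]/n^2 .
\]
A coder is \emph{universal} if $\Lambda(\bX)\le H(\bX)$ for all stationary ergodic $\bX$.

\section{Proposed Source}\label{sec:src}
The parameters are integers $k,r\ge1$ and rationals $\eta,\delta\in(0,1/2)$. The source is a stack of horizontal bands of two kinds.

\subsection{Parity Bands}
We define random maps $G_j$ from $(k+1)^j$ rows to $(k+2)^j$ rows. Let $G_0$ be the identity. For $j\ge1$, cut the input into \emph{slices} $\bu_0,\dots,\bu_k$ of $(k+1)^{j-1}$ rows each, and put
\begin{equation}
\bu_{k+1}:=\bu_1\oplus\dots\oplus\bu_k\oplus\be,\label{eq:par}
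\end{equation}
where the entries of $\be$ are independent and equal 1 with probability $\eta$. Note that $\bu_0$ does not appear in (\ref{eq:par}). The output is
\[
G_{j-1}(\bu_0)/G_{j-1}(\bu_1)/\cdots/G_{j-1}(\bu_{k+1}),
\]
with fresh noise in every application. A \emph{parity band} is the image under $G_r$ of independent uniform bits. It has height $D:=(k+2)^r$ and i.i.d.\ columns. A column is a function of $(k+1)^r$ uniform bits and $D-(k+1)^r$ noise bits. Its entropy is therefore at most $\rho D$, where
\[
\rho:=\alpha+(1-\alpha)H_2(\eta)<1,\qquad \alpha:=\Bigl(\frac{k+1}{k+2}\Bigr)^r .
\]
The top row of a parity band is uniform and independent of its other rows, since it lies in the slice $\bu_0$ at every level.

\subsection{Masking Bands}
A \emph{masking band of size $s$} has height $3s$. Its middle $s$ rows contain $s\times s$ squares, called \emph{slots}, which repeat with horizontal period $200s$ and have a uniform phase. The band draws a pattern $T$ uniformly from $\cP_s$ and a number $\theta$ uniformly from $[0,1]$. Given these, each slot is \emph{filled} independently with probability $\theta$. A filled slot carries ones on a copy of $T$ pushed against its top and left sides. All other entries of the band are 0.

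\subsection{Stacking the Bands}
Take a two-sided i.i.d.\ sequence of bands. Each is a parity band with probability $1-\delta$, and a masking band of size $s\ge1$ with probability $\delta2^{-s}$. The mean height is $\bar D=(1-\delta)D+6\delta\ge3$. Let $\bX$ be the stationary stack of these bands. That is, the band containing row 1 is drawn with probability weighted by its height, and row 1 is a uniform row of it.

Every band is horizontally stationary, so $\bX$ is stationary. The vertical shift is a tower of finite mean height over an i.i.d.\ sequence, so it is ergodic, and hence $\bX$ is ergodic. A given row lies in a parity band with probability
\[
\phi:=(1-\delta)D/\bar D\ \ge\ 1-2\delta .
\]

For an integer $g\ge1$, let $\bX_g$ be obtained from $\bX$ by inserting $g-1$ zero rows below every row, with a uniform vertical phase. This source is also stationary and ergodic, and $\bX_1=\bX$.

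\section{Evaluation of Polynomial-Time Coders}
Our main results are the following two theorems.

\begin{theorem}\label{th:main}
Assume $\mathrm{Hard}(\eta)$ for all rational $\eta\in(0,1/2)$. For all $\varepsilon\in(0,1)$ and $c\ge1$, there is a stationary ergodic binary source $\bX$ with $H(\bX)\le\varepsilon$ on which every coder for the OM order with running time $O(n^c)$ has
\[
\Lambda(\bX)>1-\varepsilon .
\]
The same holds if $K$ and $L$ are replaced by any thresholds with $KL\le(\log n)/8$.
\end{theorem}

\begin{theorem}\label{th:thin}
If some thin order has a universal coder with running time $O(n^c)$, $c\ge1$, then $\SP(k,\eta)$ can be solved in time $O(d^{3c+4})$ for all $k$ and $\eta$. Hence, if $\mathrm{Hard}(\eta)$ holds for even one $\eta$, no polynomial-time coder for a thin order is universal.
\end{theorem}

The proofs use five lemmas. Fix $k,r,\eta,\delta,g$ and rationals $0<\tau<\tau'<\phi$. Asymptotic notation refers to $m\to\infty$, with constants depending on these parameters. Put
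\[
n:=gm,\qquad a:=\lfloor(\log m)/8\rfloor,\qquad B:=\lfloor\tau'm/D\rfloor .
\]
Write $X$ for the $m\times n$ window of $\bX$. Let $\bp$ be the $n\times n$ block obtained from $X$ by inserting $g-1$ zero rows below every row. The $n\times n$ window of $\bX_g$ is distributed as a translate of $\bp$ by the vertical phase.

Let $A(X)$ be the table of the counts in $X$ of all blocks of area at most $a$. Let $R(X)$ be the table of the nonzero counts of shape $(1,40a)$.

The \emph{layout} of $X$ consists of the positions and kinds of its bands, together with the sizes, patterns, and phases of the masking bands. Given the layout, different bands are independent. A band is \emph{complete} if all its rows meet the window. A complete masking band is \emph{clean} if it has size $a$ and no slot meets the first $40a$ or the last $40a$ columns of the window. The layout is \emph{typical} if it has at least $B$ complete parity bands and, for each $T\in\cP_a$, at least $m^{0.7}$ clean bands with pattern $T$.

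\begin{lemma}\label{le:ent}
$H(\bX_g)\le(\rho+2\delta)/g$.
\end{lemma}
\begin{pf}
The positions of the complete parity bands can be given in $m$ bits. Given these, their contents have entropy at most $\rho mn$. The expected number of other rows is at most $(1-\phi)m+2D$. Thus $H(X)\le(\rho+2\delta)mn+O(m)$. The vertical phase adds $\log g$ bits, and $mn=n^2/g$.
\end{pf}

\begin{lemma}\label{le:typ}
With probability $1-o(1)$, the layout is typical and $\bp$ is primitive.
\end{lemma}
\begin{pf}
Fix $\lambda$ with $\tau'/\phi<\lambda<1$. Consider the first $\lfloor\lambda m/\bar D\rfloor$ bands below the band containing row 1; they are i.i.d. By the law of large numbers, with probability $1-o(1)$ they are all complete and $(\lambda\phi+o(1))m/D\ge B$ of them are parity bands.

For size $a$, fewer than $82a$ of the $200a$ phases make a slot meet the excluded columns. So each of these bands has size $a$, a given pattern $T$, and an admissible phase with probability at least $\delta2^{-a}/(2|\cP_a|)\ge m^{-1/4-o(1)}$. The Chernoff bound and a union bound over $T$ give the first claim.

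Now fix a typical layout. The top row of a complete parity band is uniform and independent of all other rows of $\bp$. If $\bp$ is not primitive, this row equals a rotation of another row or a nontrivial rotation of itself. The probability of this is at most $n^22^{-n}+n2^{-n/2}$.
\end{pf}

Let $W_1$ be the multiset of the $BD$ rows of $B$ independent parity bands of width $n$. Let $W_0$ be the multiset of $BD$ independent uniform rows of width $n$. A multiset is presented as a sorted list. The next lemma is the central step. It produces the 2D counts $A(X)$ from the unordered rows.

\begin{lemma}\label{le:sim}
There is a randomized algorithm with running time $O(m^3)$ which, given a multiset $W$ of $BD$ rows, either fails or outputs two tables $(\tilde A,\tilde R)$, with the following properties.
\begin{enumerate}
\item If $W=W_1$, the output is within distance $o(1)$ of $(A(X),R(X))$.
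\item If $W=W_0$, then for any set of at most $2^{\tau mn+1}$ tables, $\tilde R$ lies in this set with probability $o(1)$.
\end{enumerate}
\end{lemma}
\begin{pf}
Let $\cF$ consist of $\cP_a$ and the patterns of height 1 and width at most $40a$. By (\ref{eq:ie}), the pair $(A(X),R(X))$ is a fixed function of the moments $M_U(X)$, $U\in\cF$.

\emph{The algorithm.} Draw an $m\times n$ window $X'$ of $\bX$ together with its layout, and fail if the layout is not typical. Call its first $B$ complete parity bands \emph{selected}. Obtain $X''$ from $X'$ by overwriting the selected bands with the rows of $W$ in sorted order. For $U\in\cF$, define
\[
\tilde M_U:=\begin{cases}M_U(X'')&(U\text{ has height }1),\\ M_U(X')&(\text{otherwise}).\end{cases}
\]
Output the tables that (\ref{eq:ie}) associates with $\tilde M$. Thus $\tilde R=R(X'')$, which is computed directly, and $\tilde A$ needs only the $m^{1/8+o(1)}$ moments with $U\in\cP_a$.

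With probability $1-o(1)$, no masking band meeting the window has size above $2\log m$. The patterns up to that size can be listed in time $m^{2+o(1)}$, and each $\theta$ may be rounded to $O(\log m)$ bits. So $X'$ can be drawn within distance $o(1)$, and the total time is $O(m^3)$. We may analyze the algorithm as if the sampling were exact.

\emph{Proof of 1).} Fix a typical layout. Let $X$ be obtained from $X'$ by overwriting the selected bands with the $B$ bands from which $W_1$ was formed. Then $X$ has the distribution of the window given this layout. Since $X$ and $X''$ have the same multiset of rows, $\tilde M_U=M_U(X)$ for all $U$ of height 1.

Let $X_0$ and $X_0'$ be $X$ and $X'$ with all clean bands set to zero. Let $Z_T$ be the total number of filled slots in the window that belong to clean bands with pattern $T$. The variables $Z_T$, $T\in\cP_a$, are independent of each other and of $(X_0,X_0')$.

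Consider a slot of a clean band. On the torus, every 1 outside this slot is more than $a$ rows or more than $40a$ columns away from it. So if a placement of $U\in\cF$ covers only ones and meets the slot, it lies inside the slot. Therefore
\begin{equation}
M_U(X)=M_U(X_0)+\sum_{T\in\cP_a}Z_T\,\mu(U,T)\quad(U\in\cF).\label{eq:dec}
\end{equation}
The same identity holds for $X'$ and $X_0'$, with the same $Z_T$.

Put $\Delta_S:=M_S(X_0')-M_S(X_0)$ if $S\in\cP_a$ has height at least 2, and $\Delta_S:=0$ for the other $S\in\cF$. Then $\tilde M_U=M_U(X)+\Delta_U$ for all $U\in\cF$. Multiply (\ref{eq:mob}) by $\Delta_S$ and sum over $S\in\cP_a$. A nonempty subset of a member of $\cP_a$ is again in $\cP_a$. Hence we obtain integers $z_T$, determined by $(X_0,X_0')$, such that $\Delta_U=\sum_Tz_T\,\mu(U,T)$ for all $U\in\cF$ and $\sum_T|z_T|\le2^a\sum_S|\Delta_S|$. Consequently
\begin{equation}
\tilde M_U=M_U(X_0)+\sum_{T\in\cP_a}(Z_T+z_T)\,\mu(U,T)\quad(U\in\cF).\label{eq:dec2}
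\end{equation}
By (\ref{eq:dec}) and (\ref{eq:dec2}), it suffices to show that the shift by $(z_T)$ hardly changes the distribution of $(Z_T)$.

First we bound the shift. Condition on the contents of the bands that are not selected. Then $M_S(X_0)$ and $M_S(X_0')$ are i.i.d. Each is a sum of $mn$ indicators, which are functions of the $nB$ independent columns of the selected bands. An indicator involves at most $a$ of these columns, and a column is involved in at most $aD$ indicators. So each sum has variance at most $a^2Dmn$, and $E|\Delta_S|\le a\sqrt{2Dmn}$. It follows that
\begin{equation}
E\sum_T|z_T|\le2^a|\cP_a|\,a\sqrt{2Dmn}\le m^{1.25+o(1)}.\label{eq:shift}
\end{equation}

Next we bound the effect of a unit shift. A clean band has $J=n/(200a)+O(1)$ slots in the window. The number of filled ones is uniform on $\{0,\dots,J\}$, because
\[
\int_0^1\binom Jv\theta^v(1-\theta)^{J-v}\,d\theta=\frac1{J+1}.
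\]
Thus $Z_T$ is a sum of $t\ge m^{0.7}$ independent uniform variables, each with range $\Theta(n/a)$. By the Berry--Esseen theorem, the sum of $t-1$ of them lies in any given interval of length $O(n/a)$ with probability $O(t^{-1/2})$. Adding the last one gives
\begin{equation}
\max_v\Pr[Z_T=v]=O\Bigl(\frac a{n\sqrt t}\Bigr)\le m^{-1.35+o(1)}.\label{eq:flat}
\end{equation}
Convolution preserves log-concavity, so $Z_T$ is unimodal. The distance between $Z_T$ and $Z_T+1$ therefore equals the maximum in (\ref{eq:flat}).

Given $(X_0,X_0')$, the vectors $(Z_T)$ and $(Z_T+z_T)$ are hence within distance $m^{-1.35+o(1)}\sum_T|z_T|$. By (\ref{eq:shift}), the average of this bound is at most $m^{-0.1+o(1)}$, uniformly over typical layouts. Lemma~\ref{le:typ} completes the proof of 1).

\emph{Proof of 2).} Fix $X'$ with a typical layout. Then $\tilde R$ determines the counts of the substrings of length $40a$ in the $BD$ uniform rows, read cyclically.

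Two different positions in these rows carry the same substring of length $40a-1$ with probability $2^{1-40a}$. This also holds for overlapping positions, since the equations involved contain no cycle when $40a\le n/2$. So all these substrings are distinct, except with probability at most $(mn)^22^{1-40a}=O(1/m)$.

When they are distinct, each substring of length $40a$ has a unique successor, and $\tilde R$ determines the rows up to order and rotation. Each table thus arises from at most $(mn)^m$ such lists of rows. The probability in 2) is at most
\[
O(1/m)+2^{\tau mn+1}(mn)^m\,2^{-BDn},
\]
which tends to 0 because $BD\ge\tau'm-D$ and $\tau'>\tau$.
\end{pf}

\begin{lemma}\label{le:hyb}
Let $\gamma>0$ and $c'\ge3$. Suppose that a randomized test with running time $O(m^{c'})$ satisfies
\[
\Pr[\text{it accepts }W_1]-\Pr[\text{it accepts }W_0]\ge\gamma
\]
for all large $m$. Then $\SP(k,\eta)$ can be solved in time $O(d^{c'+4})$.
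\end{lemma}
\begin{pf}
For $1\le j\le r$, put $B_j:=(k+2)^{r-j}B$. For $0\le i\le B_j$, define a distribution $\Pi_{j,i}$ as follows. Take $B_j$ groups of slices $\bu_0,\dots,\bu_{k+1}$, each slice of size $(k+1)^{j-1}\times n$. All slices are independent and uniform, except that $\bu_{k+1}$ is given by (\ref{eq:par}) in the first $i$ groups. Apply $G_{j-1}$ independently to every slice, and keep only the multiset of the resulting rows.

Then $\Pi_{1,0}$ and $\Pi_{r,B}$ are the distributions of $W_0$ and $W_1$, and $\Pi_{j,0}=\Pi_{j-1,B_{j-1}}$ for $j\ge2$. So $W_0$ and $W_1$ are joined by $\sum_jB_j\le BD\le m$ steps from $\Pi_{j,i-1}$ to $\Pi_{j,i}$.

Given a large $d$, let $m:=\lceil Dd/\tau'\rceil$, so that $B\ge d$. Consider the following experiment on a stream of examples $(x,y)$.
\begin{enumerate}
\item Choose one of the steps $(j,i)$ uniformly.
\item Draw one example for each cell of a slice. The $d$ coordinates and the label then form $d+1$ slices.
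\item Generate $\bu_1,\dots,\bu_{k+1}$ for all groups other than the $i$th, as in $\Pi_{j,i}$. Generate $B_j-(d-k)$ further uniform slices.
\item Apply $G_{j-1}$ to all $(k+2)B_j$ slices, sort the rows, and run the test.
\end{enumerate}
Suppose that the examples come from $\SP(k,\eta)$. The coordinates in $I$ and the label serve as $\bu_1,\dots,\bu_{k+1}$ of the $i$th group, and the other $d-k$ coordinates serve as slices $\bu_0$. A multiset does not record these roles, so the test receives $\Pi_{j,i}$, whatever $I$ is. If instead $(x,y)$ is uniform, the test receives $\Pi_{j,i-1}$. The acceptance probabilities of the experiment in the two cases thus differ by at least $\gamma/m$.

To decide whether $\nu\in I$, replace $x_\nu$ by a fresh uniform bit in every example. If $\nu\notin I$, the distribution of the examples is unchanged. If $\nu\in I$, it becomes uniform. Estimate the acceptance probability on this stream, and on a uniform stream, to within $\gamma/(5m)$. By Hoeffding's inequality, $O(m^2\log m)$ runs suffice for error probability at most $1/(3d)$. Comparing the two estimates decides whether $\nu\in I$. The total time for all $\nu$ is $O(d\cdot m^{c'+2}\log m)=O(d^{c'+4})$.
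\end{pf}

\begin{lemma}\label{le:rate}
Take either the OM order, with $KL\le(\log n)/8$ for large $n$, and $g=1$; or a thin order with constant $C$, and $g=80C$. If a coder for this order has running time $O(n^c)$, $c\ge1$, and $\Lambda(\bX_g)<\phi/g$, then $\SP(k,\eta)$ can be solved in time $O(d^{3c+4})$.
\end{lemma}
\begin{pf}
Choose $\tau$ and $\tau'$ with $g\Lambda(\bX_g)<\tau<\tau'<\phi$. The length $\ell$ is invariant under translation. By Markov's inequality and Lemma~\ref{le:typ}, there is a $\gamma>0$ such that for all large $m$,
\begin{equation}
\Pr[\,\bp\text{ is primitive and }\ell(\bp)+2\le\tau mn\,]\ge2\gamma.\label{eq:mk}
\end{equation}

We claim that the counts in $\bp$ of all shapes up to and including $(1,40a)$ can be computed from $(A(X),R(X))$. Any $h$ consecutive rows of $\bp$ contain at most $\lceil h/g\rceil$ rows of $X$. These are consecutive in $X$, and their positions are determined by the starting row modulo $g$. So the counts of shape $(h,w)$ in $\bp$ are obtained by summing counts of shape $(\lceil h/g\rceil,w)$ in $X$. Every shape in question has $w\le40a$, by the definition of an order. If $h\le g$, the required counts are thus marginals of $R(X)$. If $h>g$, they belong to $A(X)$: for the OM order $hw\le KL\le a$, and for a thin order
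\[
\lceil h/g\rceil w\le2hw/g\le80Ca/g=a,
\]
since $40a\ge\log n$ for large $m$. This proves the claim.

Define an encoder $\mathrm{Enc}$ which, given $(A(X),R(X))$, runs the coder on $\bp$ until the counts of shape $(1,40a)$ add up to $n^2$. It outputs the arithmetic code of the counts processed, which has at most $\ell(\bp)+2$ bits if $\bp$ is primitive. The decoder $\mathrm{Dec}$ runs the same coder and recovers these counts. It then obtains $R(X)$ by subtracting $(g-1)mn$ from the count of the zero block. Exact arithmetic coding uses $O(n^c)$ operations on numbers of $O(n^c)$ bits, so both algorithms take time $O(m^{3c})$. On invalid inputs we stop them after the same time.

Now test a multiset $W$ as follows. Compute $(\tilde A,\tilde R)$ by Lemma~\ref{le:sim}, and reject on failure. Accept if $\mathrm{Enc}(\tilde A,\tilde R)$ has at most $\tau mn$ bits and $\mathrm{Dec}$ maps it to $\tilde R$. By (\ref{eq:mk}) and part 1) of Lemma~\ref{le:sim}, the test accepts $W_1$ with probability at least $2\gamma-o(1)$. At most $2^{\tau mn+1}$ tables are outputs of $\mathrm{Dec}$ on strings of at most $\tau mn$ bits. By part 2), the test therefore accepts $W_0$ with probability $o(1)$. Lemma~\ref{le:hyb} applies with $c'=3c$.
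\end{pf}

\begin{pf}[Proof of Theorem~\ref{th:main}]
Choose $\eta$ with $H_2(\eta)\le\varepsilon/3$. By $\mathrm{Hard}(\eta)$, choose $k$ such that $\SP(k,\eta)$ cannot be solved in time $O(d^{3c+4})$. Then choose $r$ with $\alpha\le\varepsilon/3$, and $\delta\le\varepsilon/6$. Lemma~\ref{le:ent} gives $H(\bX)\le\rho+2\delta\le\varepsilon$. Lemma~\ref{le:rate} gives $\Lambda(\bX)\ge\phi\ge1-2\delta>1-\varepsilon$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{th:thin}]
Given $k$ and $\eta$, take $r=1$, $\delta<(1-\rho)/4$, and $g=80C$. Universality and Lemma~\ref{le:ent} give
\[
\Lambda(\bX_g)\le(\rho+2\delta)/g<(1-2\delta)/g\le\phi/g,
\]
so Lemma~\ref{le:rate} applies.
\end{pf}

Feldman et al.~\cite{FGKP09} reduce the learning of an arbitrary function of $k$ out of $d$ variables, from uniform examples, to noisy parities of at most $k$ variables. The number of instances and the possible noise rates depend only on $k$. A polynomial-time universal coder for a thin order would thus learn such functions with an exponent independent of $k$, which would solve the junta problem of~\cite{MOS04}.

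\section{Evaluation of the Original Probabilities}
The number $|\cT_i|$ is a \#P function of the counts processed so far, with $n$ in unary. If all \#P functions were computable in polynomial time, the universal code of~\cite{OM17} would run in polynomial time. Some complexity assumption is therefore needed in Theorem~\ref{th:main}. For the exact probabilities (\ref{eq:ratio}), we can show hardness for \#P itself.

\begin{theorem}\label{th:sharp}
Computing (\ref{eq:ratio}) from a primitive binary $n\times n$ block $\bp$ and an index $i$ in the second group is \#P-hard under polynomial-time Turing reductions.
\end{theorem}
\begin{pf}
Computing the number $\mathrm{pm}(\Gamma)$ of perfect matchings of a bipartite graph $\Gamma$ is \#P-hard~\cite{Val79}. Let $\Gamma$ have $t\ge2$ vertices on each side. We may assume that a perfect matching is known, since one can be found in polynomial time if it exists.

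Add a twin $x'$ for each vertex $x$. Give weight 2 to each pair $\{x,x'\}$, weight 1 to each edge of $\Gamma$, and weight 0 to all other pairs. The weight $\omega(\pi)$ of a directed cyclic order $\pi$ of the $4t$ objects is the sum over consecutive pairs. Charge each twin pair to its original vertex, and each edge equally to its two ends. A vertex receives at most $5/2$, so $\omega(\pi)\le5t$. Equality holds exactly when $\pi$ consists of $t$ segments $x'xyy'$ whose middle pairs form a perfect matching. There are $2^t(t-1)!\,\mathrm{pm}(\Gamma)$ such \emph{optimal} orders, and we know one of them.

Let $s:=t+5$ and $n:=4ts$. Assign to each object a row of length $n$ with ones in columns 1 and 2 and in one private column. For each pair of weight $j$, reserve $j$ further columns in which exactly these two rows have a 1. The private and reserved columns, at most $t^2+8t$ in all, are distinct even numbers between 4 and $n-2$. All other entries are 0. Each row thus contains $11$ exactly once, cyclically.

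Let $\bp_\pi$ carry these rows at positions $s,2s,\dots,n$ in the order $\pi$, and zero rows elsewhere. It is primitive, and blocks of different cyclic orders are not translates of each other. Let $\bp$ be the block of the known optimal order, and let $i$ be the last index of shape $(s+1,2)$. Since $K\le s$, the shapes up to this index are those of height at most $s$, together with $(s+1,1)$ and $(s+1,2)$. The counts of one shape add up to $n^2$, so $\cT_i$ consists of the primitive blocks that agree with $\bp$ on all counts of these shapes. We claim that these are exactly the translates of the $\bp_\pi$ with $\pi$ optimal.

Let $\bq\in\cT_i$. By shape $(1,n)$, it has the rows of $\bp$ up to order and rotation. By shape $(s,n)$, its nonzero rows are spaced $s$ apart. The block of shape $(s+1,2)$ with $11$ in its first and last rows and zeros elsewhere occurs $4t$ times, so all occurrences of $11$ are aligned. Hence $\bq$ is a translate of some $\bp_\pi$. The column $10\cdots01$ of height $s+1$ occurs $8t+\omega(\pi)$ times in $\bp_\pi$, so $\pi$ is optimal.

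Conversely, we check that the counts in question depend only on $\omega(\pi)$. Windows that meet at most one nonzero row contribute counts independent of $\pi$. So do the remaining windows that meet column 1 or 2. Any other window has height $s+1$ and at most one nonzero column. The numbers of such columns with end entries $(1,1)$, $(1,0)$, and $(0,1)$ are determined by $\omega(\pi)$ and the total number of ones. This proves the claim.

Thus $|\cT_i|=n^22^t(t-1)!\,\mathrm{pm}(\Gamma)$. The product of the polynomially many ratios (\ref{eq:ratio}) with index greater than $i$ is $n^2/|\cT_i|$, which yields $\mathrm{pm}(\Gamma)$.
\end{pf}

\section{Conclusion}
The 2D CSE transmits polynomially many counts, but its coding probabilities are \#P-hard to compute. If noisy sparse parities are hard to learn at every fixed noise rate, any polynomial-time replacement for these probabilities has rate near 1, the cost of sending the input uncoded, on some stationary ergodic source of entropy rate near 0. The source depends on the exponent of the running time. Hardness at one noise rate suffices to exclude polynomial-time universality for every thin order.

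Our argument does not cover orders that reach blocks of large height and large width first, such as the order by perimeter. Whether one of them admits a polynomial-time universal coder remains open.

\end{document}
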